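# The possible forms of tail heterogeneity: A classification and sharp variance bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

For independent observations with a heavy-tailed average distribution, the asymptotic variances of extreme value estimators depend on heterogeneity through a function $R$, usually summarized by $R(1,1)$. We ask which functions $R$ can occur, and how much $R(1,1)$ says about the variances. We prove that the possible functions are exactly $R(x,y)=\mathbb E\min(xT,yT')$, where $T,T'$ are nonnegative and conditionally i.i.d. with mean at most 1. Each of them is compatible with any prescribed heavy-tailed average distribution. This class is strictly smaller than that of positive semidefinite tail copulas, and recognizing its members is NP-hard. Nevertheless, given $R(1,1)$, we find the exact range of the asymptotic variance of the Weissman estimator and of four Expected Shortfall estimators. The extremal models come from the leading eigenfunction of a truncated convolution operator. In particular, the asymptotic covariance of the Hill estimator and its threshold always lies in $[-e^{-\pi/2}\gamma^2,0]$, where $\gamma$ is the extreme value index. For $\gamma<1/2$, the variance of the intermediate empirical Expected Shortfall can be of order $(1-R(1,1))^2$, but of no smaller order. It can also be an arbitrarily small fraction of the variance of the quantile-based estimator, which is the better of the two for i.i.d. data.

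**MSC 2020 subject classifications:** 62G32, 60G70, 62G30

**Keywords:** Complete positivity, Expected Shortfall, Heavy tails, Heterogeneity, Hill estimator, Tail copula

## 1 Background and main contributions

### 1.1 Classification of heterogeneity functions

Consider a triangular array $X_1^{(n)},\dots,X_n^{(n)}$, $n\ge1$, whose entries are independent within each row. Let $X$ be a heavy-tailed random variable, so that its survival function $\overline F$ is regularly varying with index $-1/\gamma<0$. Call a sequence $(u_n)$ *intermediate* if $u_n\to\infty$ and $n\overline F(u_n)\to\infty$. Einmahl and He [2023] and Daouia, Hachem and Stupfler [2026], hereafter DHS, base their inference on the following assumption, which we name as DHS do.

$\mathcal H_2(\mathbb P_X,\gamma,R)$ For every intermediate sequence $(u_n)$ and all $x,y>0$,

$$
\sum_{i=1}^n\frac{\mathbb P(X_i^{(n)}>u_nx)}{n\overline F(u_n)}\to x^{-1/\gamma},\qquad
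\sum_{i=1}^n\frac{\mathbb P(X_i^{(n)}>u_nx)\,\mathbb P(X_i^{(n)}>u_ny)}{n\overline F(u_n)}\to R(x^{-1/\gamma},y^{-1/\gamma}).
$$

We call *heterogeneity function* any function $R$ on $(0,\infty)^2$ that arises in this way from some array. Such a function is a symmetric tail copula, hence nondecreasing and homogeneous of order 1. It is also a positive semidefinite kernel, and it vanishes for i.i.d. data.

The leading nontrivial example is the heterogeneous scales model $X_i^{(n)}=(n/i)^\gamma Z_i$, where the $Z_i$ are i.i.d. and positive with $\mathbb E Z^{1/\gamma}<\infty$. Its heterogeneity function can be written

$$
R(x,y)=\mathbb E\min(xT,yT'), \tag{1}
$$

where $T,T'$ are independent copies of $Z^{1/\gamma}/\mathbb EZ^{1/\gamma}$.

The Hill estimator has asymptotic variance $\gamma^2(1-R(1,1))$. A distinctive finding of DHS is that their other estimators involve integrals of the whole function $R$, and are affected by heterogeneity to different degrees. To know how different these effects can be, one must know which functions $R$ are possible. Our first result shows that mixing scales models produces all of them.

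**Theorem 1.1** (Classification of heterogeneity functions)**.** *For a function $R$ on $(0,\infty)^2$, the following are equivalent.*

*(i) $R$ is a heterogeneity function.*

*(ii) Formula (1) holds for nonnegative random variables $T,T'$ which are i.i.d. conditionally on some random element and satisfy $\mathbb ET\le1$.*

*(iii) For every heavy-tailed distribution $\mathbb P_X$, with index $\gamma$, there is an array satisfying $\mathcal H_2(\mathbb P_X,\gamma,R)$ whose average distribution is exactly $\mathbb P_X$ for every $n$.*

*The set $\mathcal R$ of these functions is convex and compact for pointwise convergence.*

By (iii), the average distribution places no restriction on $R$. The functions in (ii) are known in another context: they are the bivariate tail copulas of exchangeable max-stable sequences, whose spectral representation is due to Mai [2020]. The content of Theorem 1.1 is that heterogeneous arrays generate exactly this class. Our proof is direct and does not use Mai's theorem.

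### 1.2 Sharp variance bounds for heterogeneous data

That heterogeneity reduces variance is an old observation, found in Hoeffding [1956] for counts and in Stigler [1976] for linear functions of order statistics. Einmahl and He [2023] quantified it for the Hill estimator. He and Einmahl [2024] treated the moment estimator and showed that combining it with the Hill estimator can improve on the latter. DHS obtained the joint limits of tail mean excesses, Expected Shortfall estimators and the threshold. These works calculate variances for a given $R$. We are not aware of an earlier description of the possible functions $R$, or of the variances compatible with a given value of $R(1,1)$.

Our main result, Theorem 2.1, solves the second problem for a general class of positively weighted integrals of $R$. Given $R(1,1)\in(0,1)$, each such integral has a unique maximizer over $\mathcal R$. This maximizer is a single scales model, whose noise distribution is determined by an eigenvalue problem. For power weights the solution is explicit (Corollary 2.1). We deduce the exact range of the asymptotic variance of every quantile and Expected Shortfall estimator in Corollaries 2.2–2.6 of DHS, and show that heterogeneity can reverse the ranking of their two intermediate Expected Shortfall estimators.

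Such a solution could not be taken for granted, because $\mathcal R$ is a complicated set. We prove that positive semidefiniteness does not characterize it, and that deciding membership is NP-hard (Theorem 3.1). The latter result rests on the hardness of complete positivity [Dickinson and Gijben, 2014]. A hardness result for a different realization problem, concerning high-dimensional tail dependence matrices, is due to Janßen, Neblung and Stoev [2023].

All our bounds concern limiting variances for independent data and the true value of $R(1,1)$. We do not address the estimation of this coefficient.

Section 2 gives the sharp bounds and their two applications. Section 3 contains examples and the hardness result, and Section 4 a numerical illustration. Proofs are in Appendices A–C.

## 2 Exact variance ranges for heterogeneous data

### 2.1 Estimators and variance functionals

Write $r=R(1,1)$. Monotonicity, homogeneity and the Cauchy–Schwarz inequality give

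$$
r\min(x,y)\le R(x,y)\le\min\big(x,\,y,\,r\sqrt{xy}\big). \tag{2}
$$

The values $r=0$ and $r=1$ therefore determine $R$, and we concentrate on $0<r<1$. For $0\le\eta<1/2$, put

$$
D_\eta=D_\eta(R)=\int_0^1u^{-1-\eta}\,(u-R(u,1))\,\mathrm du .
$$

Let $k\to\infty$ with $k/n\to0$, and let $\widehat\gamma_n$ be the Hill estimator with threshold $X^{(n)}_{n-k:n}$. The empirical and quantile-based estimators of the Expected Shortfall at level $1-k/n$ are

$$
\widehat{\mathrm{ES}}_n=\frac1k\sum_{i=1}^kX^{(n)}_{n-i+1:n},\qquad \widetilde{\mathrm{ES}}_n=\frac{X^{(n)}_{n-k:n}}{1-\widehat\gamma_n}.
$$

Take an extreme level $\tau_n'$ with $d_n=k/(n(1-\tau_n'))\to\ell\in(1,\infty)$, and set $L=\log\ell$. Multiplying $X^{(n)}_{n-k:n}$, $\widehat{\mathrm{ES}}_n$ and $\widetilde{\mathrm{ES}}_n$ by $d_n^{\widehat\gamma_n}$ gives the Weissman estimator $\widehat q_n^\star$ and the extrapolated estimators $\widehat{\mathrm{ES}}{}_n^\star$ and $\widetilde{\mathrm{ES}}{}_n^\star$.

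DHS [Corollaries 2.2–2.6] prove that the relative errors of these estimators are asymptotically normal, at rate $\sqrt k$ before extrapolation and $\sqrt k/\log d_n$ after it. Besides $\mathcal H_2$, they assume a second-order condition on $\mathbb P_X$, with negative second-order parameter for extrapolation. They also impose integrability and bias conditions comparing the average distribution with $\mathbb P_X$. The empirical Expected Shortfall estimators require $\gamma<1/2$, and the quantile-based ones $\gamma<1$.

Their asymptotic variances have the form $\gamma^2v$, where $v$ can be rewritten as follows (Lemma B.1):

$$
\begin{aligned}
\widehat q_n^\star:\quad & v_{\rm W}=\Big(1-\frac1L\Big)^2(1-r)+\frac2LD_0,\\
\widetilde{\mathrm{ES}}_n:\quad & v_{\rm QB}=\frac{\gamma^2}{(1-\gamma)^2}(1-r)+\frac{2}{1-\gamma}D_0,\\
\widetilde{\mathrm{ES}}{}_n^\star:\quad & v_{\rm XQB}=\Big(1+\frac{\gamma}{(1-\gamma)L}\Big)^2(1-r)+\frac2L\Big(1+\frac1{(1-\gamma)L}\Big)D_0,\\
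\widehat{\mathrm{ES}}_n:\quad & v_{\rm E}=\frac{2(1-\gamma)^2}{1-2\gamma}D_\gamma,\\
\widehat{\mathrm{ES}}{}_n^\star:\quad & v_{\rm XE}=1-r+\frac2L(D_0+\gamma D_\gamma)+\frac{v_{\rm E}}{L^2}.
\end{aligned}\tag{3}
$$

The asymptotic covariance of the Hill estimator and the relative error of its threshold is $-\gamma^2c$, with $c=1-r-D_0$. A superscript "iid" will denote the value of a variance at $R\equiv0$.

**Remark 2.1** (On attainability)**.** Apply Theorem 1.1(iii) with $X$ Fréchet, and take $k=\mathrm o(n^{2/3})$. The second-order condition holds, the bias conditions of DHS hold with zero bias, and their integrability conditions follow from Potter's bounds. Hence every value taken by (3) on $\mathcal R$ is the asymptotic variance in an actual model.

### 2.2 The extremal heterogeneity function

We consider weights satisfying the following condition.

$\mathcal W$ The function $w$ on $\mathbb R$ is even, positive, continuous, bounded and integrable.

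For such a weight, define

$$
J_w(R)=\int_0^\infty w(s)\,R(e^{s/2},e^{-s/2})\,\mathrm ds .
$$

For $h>0$, let $\Lambda(h)$ be the largest eigenvalue of the problem

$$
\int_{-h}^hw(s-t)\,m(t)\,\mathrm dt=\Lambda\, m(s),\qquad |s|\le h. \tag{4}
$$

It is simple, and its eigenfunction $m_h$ is positive and even (see Appendix B). Extend $m_h$ by zero, and normalize it so that $e^{-s/2}m_h(s)$ is a probability density. Let $\log T_h$ have this density. Since $m_h$ is even, $\mathbb ET_h=1$. With $T_h'$ an independent copy of $T_h$, put

$$
R_h(x,y)=\mathbb E\min(xT_h,yT_h'),\qquad \mu(h)=\int_h^\infty e^{-z/2}\,(w*m_h)(z)\,\mathrm dz .
$$

Thus $R_h$ belongs to the scales model with noise $Z=T_h^\gamma$.

**Theorem 2.1** (Sharp bounds for weighted integrals of $R$)**.** *Assume that $w$ satisfies $\mathcal W$.*

*(i) For every $h>0$ and $R\in\mathcal R$,*

$$
J_w(R)\le\tfrac12\Lambda(h)\,R(1,1)+\mu(h),
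$$

*with equality if and only if $R=R_h$.*

*(ii) The map $h\mapsto R_h(1,1)$ is a continuous decreasing bijection from $(0,\infty)$ onto $(0,1)$. For $0<r<1$,*

$$
\{J_w(R):R\in\mathcal R,\ R(1,1)=r\}=\Big[\,r\int_0^\infty w(s)e^{-s/2}\,\mathrm ds,\ \ \min_{h>0}\big\{\tfrac12\Lambda(h)\,r+\mu(h)\big\}\Big].
$$

*The left endpoint is attained only by $r\min(x,y)$. The right endpoint is attained only by the function $R_h$ for which $R_h(1,1)=r$.*

The left endpoint is an immediate consequence of (2), so the substance of the theorem is the right endpoint. For $w(s)=e^{-(1/2-\eta)|s|}$ we have $J_w(R)=1/(1-\eta)-D_\eta(R)$. Problem (4) is then the classical eigenvalue problem of the exponential kernel [Kac and Siegert, 1947], and the solution is explicit.

**Corollary 2.1** (Power weights)**.** *Let $0\le\eta<1/2$, $b=1/2-\eta$ and $0<r<1$. As $R$ ranges over the heterogeneity functions with $R(1,1)=r$, the quantity $D_\eta(R)$ fills the interval $[\underline D_\eta(r),(1-r)/(1-\eta)]$, where*

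$$
\underline D_\eta(r)=\frac1{1-\eta}-\min_{0<\varphi<\pi/2}\left\{\frac{r\sin^2\varphi}{b}+\frac{2b+2\eta(1-\eta)\,b^{-1}\sin^2\varphi}{(1-\eta)\big[(1-\eta)e^{\varphi\tan\varphi/b}-\eta\big]}\right\}.
$$

*The value $\underline D_\eta(r)$ is attained only by (1) with $T,T'$ i.i.d. and $\log T$ having density proportional to*

$$
e^{-s/2}\cos(bs\cot\varphi),\qquad |s|\le\varphi\tan\varphi/b,
$$

*where $\varphi$ is the minimizer above. Moreover, $\underline D_\eta(r)\sim\frac32(1-r)^2$ as $r\uparrow1$.*

**Remark 2.2** (Comparison with elementary bounds)**.** The upper bound in (2) gives only $D_0\ge(1-r)^2$ and $c\le1/4$. The sharp versions are $\underline D_0(r)\sim\frac32(1-r)^2$ and, as shown next, $c\le e^{-\pi/2}$. As $r\uparrow1$ the extremal density becomes flat. The constant $3/2$ then reflects the classical fact that the uniform distribution maximizes Gini's mean difference for a given variance [Glasser, 1962].

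### 2.3 Application 1: The Hill estimator, its threshold and extreme quantiles

DHS point out that heterogeneity can make the Hill estimator and its threshold asymptotically dependent. We can now say exactly how dependent.

**Corollary 2.2** (Hill and Weissman estimators)**.** *Fix $0<r<1$ and let $R$ range over the heterogeneity functions with $R(1,1)=r$. Then $c$ fills the interval*

$$
\Big[\,0,\ \min_{0<\varphi<\pi/2}\big\{e^{-2\varphi\tan\varphi}-r\cos2\varphi\big\}\Big],
$$

*and $v_{\rm W}$ fills the interval*

$$
\Big[\Big(1-\frac1L\Big)^2(1-r)+\frac2L\underline D_0(r),\ \ (1-r)\,v_{\rm W}^{\rm iid}\Big].
$$

*The largest value of $c$ over all of $\mathcal R$ is $e^{-\pi/2}$. It is attained by exactly one heterogeneity function, for which $r=(1+\pi/2)e^{-\pi/2}\approx0.534$.*

The asymptotic correlation $-c/(1-r)$ is thus never positive, and its lower bound tends to $-1$ as $r\uparrow1$.

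### 2.4 Application 2: Tail Expected Shortfall estimation

**Corollary 2.3** (Ranges for the Expected Shortfall estimators)**.** *Fix $0<r<1$, with $\gamma<1$ for $v_{\rm QB},v_{\rm XQB}$ and $\gamma<1/2$ for $v_{\rm E},v_{\rm XE}$. As $R$ ranges over the heterogeneity functions with $R(1,1)=r$, each of these variances fills a closed interval whose right endpoint is $(1-r)$ times its i.i.d. value. The left endpoints are as follows.*

*(i) For $v_{\rm QB}$, $v_{\rm XQB}$ and $v_{\rm E}$, replace $D_\eta$ by $\underline D_\eta(r)$ in (3). In particular,*

$$
\min_R\ \frac{v_{\rm E}}{v_{\rm E}^{\rm iid}}=(1-\gamma)\,\underline D_\gamma(r)\sim\frac32(1-\gamma)(1-r)^2\quad\text{as } r\uparrow1 .
$$

*(ii) For $v_{\rm XE}$, the left endpoint is attained by the function $R_h$ of Theorem 2.1(ii) with*

$$
w(s)=\frac2Le^{-|s|/2}+\Big(\frac{2\gamma}L+\frac{2(1-\gamma)^2}{(1-2\gamma)L^2}\Big)e^{-(1/2-\gamma)|s|}.
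$$

For i.i.d. data, $\widetilde{\mathrm{ES}}_n$ has a smaller asymptotic variance than $\widehat{\mathrm{ES}}_n$, since

$$
v_{\rm E}^{\rm iid}-v_{\rm QB}^{\rm iid}=\frac1{1-2\gamma}-\frac1{(1-\gamma)^2}>0 .
$$

This ranking is fragile.

**Corollary 2.4** (Reversal of the i.i.d. ranking)**.**

*(i) For each $\gamma\in(0,1/2)$, the ratio $v_{\rm E}/v_{\rm QB}$ fills the interval $(0,v_{\rm E}^{\rm iid}/v_{\rm QB}^{\rm iid}]$ as $R$ ranges over the heterogeneity functions with $r<1$. The maximum is attained only by the multiples of $\min(x,y)$.*

*(ii) If $R\in\mathcal R$ is not a multiple of $\min(x,y)$, then $v_{\rm E}<v_{\rm QB}$ for all sufficiently small $\gamma>0$.*

**Remark 2.3** (On the scope of Theorem 2.1)**.** The difference $v_{\rm E}-v_{\rm QB}$ involves a weight that may change sign. We do not determine the smallest $r$ at which reversal becomes possible for a given $\gamma$.

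## 3 Examples of functions inside and outside the class

### 3.1 Scales models with lattice noise

For an even, nonnegative, finitely supported sequence $\nu=(\nu_j)_{j\in\mathbb Z}$ with $\sum_j2^j\nu_j\le1$, define

$$
R_\nu(x,y)=\sum_j\nu_j\min(2^jx,2^{-j}y).
$$

This is always a symmetric tail copula. Writing

$$
R_\nu(x,y)=\sqrt{xy}\,\sum_j\nu_j\,e^{-|\log(x/y)+j\log4|/2}
$$

shows that it is positive semidefinite whenever $\sum_j\nu_j\cos j\theta\ge0$ for all $\theta$. The *autocorrelation* of a finitely supported sequence $z$ is $(z\star z)_j=\sum_iz_iz_{i+j}$.

**Proposition 3.1** (Lattice criterion)**.** *$R_\nu$ is a heterogeneity function if and only if $\nu$ is a finite sum of autocorrelations of nonnegative, finitely supported sequences.*

For example, take $\nu_{\pm2}=\nu_{\pm3}=1/20$ and $\nu_0=\beta/20$ with $0\le\beta\le7$, all other terms being zero. No three integers have all their distances in $\{2,3\}$, so each sequence in a decomposition has at most two nonzero terms. Since $z_i^2+z_j^2\ge2z_iz_j$, with equality when $z_i=z_j$, we find that $R_\nu\in\mathcal R$ if and only if $\beta\ge4$.

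On the other hand, $\min_\theta(\cos2\theta+\cos3\theta)\approx-1.634>-7/4$. Hence $\beta=7/2$ gives a positive semidefinite tail copula that no heterogeneous array can produce. The argument is the triangle-free obstruction familiar from the theory of completely positive matrices [Berman and Shaked-Monderer, 2003].

### 3.2 Recognizing heterogeneity functions

The preceding obstruction is only the simplest one.

**Theorem 3.1** (Hardness of the realization problem)**.** *Given the list of rational numbers $\nu_0,\dots,\nu_J$ defining a sequence $\nu$ as above, deciding whether $R_\nu$ is a heterogeneity function is NP-hard under polynomial-time Turing reductions. This remains true when $R_\nu$ is known to be positive semidefinite.*

## 4 Numerical illustration

In their financial application, DHS report estimates close to $\gamma=0.3$ and $r=0.56$, with $d_n=99$. Treating these as true values, Corollary 2.1 gives $\underline D_0\approx0.233$ and $\underline D_{0.3}\approx0.269$. The asymptotic variances, divided by $\gamma^2$, are as follows.

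| Estimator | i.i.d. value | Exact range for $r=0.56$ |
|---|---|---|
| $\widehat\gamma_n$ | 1 | 0.44 |
| $\widehat q_n^\star$, $\ell=99$ | 1.05 | [0.37, 0.46] |
| $\widetilde{\mathrm{ES}}{}_n^\star$, $\ell=99$ | 1.77 | [0.66, 0.78] |
| $\widetilde{\mathrm{ES}}_n$ | 3.04 | [0.75, 1.34] |
| $\widehat{\mathrm{ES}}_n$ | 3.50 | [0.66, 1.54] |

The coefficient $r$ nearly determines the variances of the two extrapolated estimators shown. It leaves that of $\widehat{\mathrm{ES}}_n$ undetermined by a factor larger than 2. Both rankings of $\widehat{\mathrm{ES}}_n$ and $\widetilde{\mathrm{ES}}_n$ are possible at these values: $1.54>1.34$ at $R=r\min(x,y)$, whereas $v_{\rm E}\approx0.66<v_{\rm QB}$ at the minimizer of $v_{\rm E}$.

## Appendix A Proof of Theorem 1.1

Norms and inner products without subscript are those of $L^2$. Let $\mathcal S$ be the set of nonincreasing, right-continuous functions $S:(0,\infty)\to[0,1]$ with $\int S\le1$. For $f\in L^2(0,\infty)$, put

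$$
\rho_f(x,y)=\int_0^\infty f(t/x)f(t/y)\,\mathrm dt .
$$

If $T,T'$ are i.i.d. with survival function $S$, then $\rho_S(x,y)=\mathbb E\min(xT,yT')$ and $\int S=\mathbb ET$.

**Lemma A.1.** *The set $\mathcal S$ is compact in $L^2$. The functions described in Theorem 1.1(ii) are exactly the mixtures $\int\rho_S\,\pi(\mathrm dS)$, with $\pi$ a probability measure on $\mathcal S$. They form a convex set $\mathcal R_0$, compact for pointwise convergence.*

*Proof.* Every $S\in\mathcal S$ is bounded by $\min(1,1/t)\in L^2$. Compactness follows from Helly's theorem, dominated convergence and Fatou's lemma.

A mixture clearly satisfies (ii). Conversely, suppose (ii) holds, let $S$ be the random conditional survival function of $T$, and let $M=\int S$. On $\{M>0\}$, the function $\widetilde S=S(M\,\cdot)$ lies in $\mathcal S$ and $\rho_S=M\rho_{\widetilde S}$. Take for $\pi$ the distribution of $\widetilde S$ under the measure $M\,\mathrm d\mathbb P$, completed by the mass $1-\mathbb EM$ at the zero function.

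Finally, $S\mapsto\rho_S(x,y)$ is continuous on $\mathcal S$, and the probability measures on $\mathcal S$ form a weakly compact convex set. ∎

The implication (iii) ⇒ (i) is trivial. It remains to prove the other two.

**(i) ⇒ (ii).** Fix an intermediate sequence $(u_n)$, and put $k=n\overline F(u_n)$ and $p_i(t)=\mathbb P(X_i^{(n)}>u_nt^\gamma)$. Then

$$
\frac1k\sum_ip_i(t)\to\frac1t,\qquad \frac1k\sum_ip_i(s)p_i(t)\to R(1/s,1/t).
$$

For $B>1$, consider the survival functions $S_i(t)=p_i(\max(t,1))\,\mathbb 1\{t<B\}$. The function

$$
R_{n,B}=\sum_i\rho_{S_i}\Big/\sum_i\int S_i
$$

belongs to $\mathcal R_0$: choose an index $i$ uniformly at random, draw $T,T'$ independently from $S_i$, and divide both by their mean.

By bounded convergence, $k^{-1}\sum_i\int S_i\to1+\log B$. Likewise, for $x\le y$,

$$
\frac1k\sum_i\rho_{S_i}(x,y)\to\int_0^{Bx}R\big(\min(1,x/t),\min(1,y/t)\big)\,\mathrm dt .
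$$

When $Bx>y$, the integral over $(0,y)$ lies in $[0,y]$. By homogeneity, the integral over $(y,Bx)$ equals $R(x,y)\log(Bx/y)$. Therefore $\lim_{B\to\infty}\lim_{n\to\infty}R_{n,B}=R$ pointwise, and $R\in\mathcal R_0$ by Lemma A.1.

**(ii) ⇒ (iii).** The array will be a stratified sample. By Lemma A.1 there is a measurable map $u\mapsto S_u$ from $(0,1)$ to $\mathcal S$ such that $R=\int_0^1\rho_{S_u}\mathrm du$. Let $T$ have survival function $\int_0^1S_u\,\mathrm du$, so that $\mathbb ET\le1$.

For $j\ge0$, cut the strip $[j^2,(j+1)^2)\times(0,1)$ along its second coordinate into $2j+1$ rectangles of unit area. Enumerate all these cells as $C_1,C_2,\dots$, strip by strip. Let $N$ be the largest perfect square not exceeding $n/2$, so that $C_1,\dots,C_N$ cover $[0,N)\times(0,1)$.

Independently for $i\le N$, draw $(V_i,U_i)$ uniformly on $C_i$, and then $T_i$ with survival function $S_{U_i}$. Call the index $i\le n$ *placed* if $i\le N$ and $V_i<nT_i$, and in that case set $W_i=V_i/(nT_i)$. For $0<p\le1$,

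$$
\sum_i\mathbb P(i\text{ placed},\,W_i<p)=\int_0^N\mathbb P\big(T>v/(np)\big)\,\mathrm dv=\mathbb E\min(N,npT)=:M(p).
$$

Since $\mathbb ET\le1$, the function $np-M(p)$ is continuous and nondecreasing. Its value at $p=1$ is the expected number of unplaced indices, and is at least $n/2$. For each unplaced index, draw $W_i$ independently from the distribution function

$$
\frac{np-M(p)}{n-M(1)}\le2p .
$$

Then $\sum_i\mathbb P(W_i<p)=np$ for all $p\in(0,1]$. With $q$ the quantile function of $X$, the variables $X_i^{(n)}=q(1-W_i)$ are independent and have average distribution $\mathbb P_X$.

Now let $(u_n)$ be intermediate and $k=n\overline F(u_n)$. By regular variation, it suffices to prove that

$$
\frac1k\sum_i\mathbb P(W_i<kx_n/n)\,\mathbb P(W_i<ky_n/n)\to R(x,y) \tag{5}
$$

whenever $x_n\to x>0$ and $y_n\to y>0$.

Being unplaced contributes at most $2p$ to $\mathbb P(W_i<p)$. These contributions change the left-hand side of (5) by at most $4x_ny_nk/n\to0$. Put $f_x(t,u)=S_u(t/x)$, and let $\Pi_k$ be the operator on $L^2((0,\infty)\times(0,1))$ that averages over the rescaled cells $\{(v/k,u):(v,u)\in C_i\}$. The remaining part of (5) equals

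$$
\int_0^{N/k}\!\!\int_0^1(\Pi_kf_{x_n})(\Pi_kf_{y_n})\,\mathrm du\,\mathrm dt .
$$

The rescaled cells meeting a fixed compact subset of $(0,\infty)\times[0,1]$ have diameter $\mathrm O(k^{-1/2})$. Hence $\Pi_kf\to f$ in $L^2$ for continuous compactly supported $f$, and then for every $f\in L^2$, because $\Pi_k$ is a contraction. Moreover $f_{x_n}\to f_x$ and $f_{y_n}\to f_y$ in $L^2$, and $N/k\to\infty$. The limit is thus $\langle f_x,f_y\rangle=R(x,y)$. ∎

## Appendix B Proofs of the results of Section 2

**Lemma B.1.** *The variances and covariance in Corollaries 2.2–2.6 of DHS are those stated in Section 2.1.*

*Proof.* Put $I(\eta)=\int_0^1u^{-1-\eta}R(u,1)\,\mathrm du=1/(1-\eta)-D_\eta$. Splitting the square along its diagonal and using homogeneity gives

$$
\int_{(0,1]^2}u^{-1-\eta}v^{-1-\eta'}R(u,v)\,\mathrm du\,\mathrm dv=\frac{I(\eta)+I(\eta')}{1-\eta-\eta'} .
$$

In the notation of DHS, it follows that

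$$
[\mathcal M_0]_{1,2}=I(0)-r,\qquad [M_{\rm E}]_{1,2}=I(0)+\gamma I(\gamma),\qquad [M_{\rm E}]_{2,2}=\frac{2(1-\gamma)^2}{1-2\gamma}I(\gamma).
$$

The only other functionals of $R$ in their formulas are $r$ and $I(0)$. Substitution gives (3) and $c=1-r-D_0$. ∎

### Proof of Theorem 2.1

*Step 0: the eigenvalue problem.* The operator in (4) is compact and self-adjoint, with a continuous positive kernel. By the theorem of Jentzsch [1912], its largest eigenvalue is simple and has a continuous positive eigenfunction. This eigenfunction is even by simplicity. By orthogonality, every nonnegative eigenfunction is a multiple of it.

The value $\Lambda(h)$ is the maximum of $\langle f,w*f\rangle$ over unit vectors $f$ supported in $[-h,h]$. It increases strictly with $h$, because a maximizer on a larger interval cannot vanish there. It is continuous in $h$, as one sees by rescaling to $[-1,1]$. Also $\Lambda(h)\le\min(2h\|w\|_\infty,\|w\|_1)$, while constant test functions show that $\Lambda(h)\to\|w\|_1$ as $h\to\infty$. Hence $\Lambda$ is a homeomorphism from $(0,\infty)$ onto $(0,\|w\|_1)$.

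*Step 1: a scale-free variational problem.* Fix $h$ and write $\Lambda=\Lambda(h)$. The operator

$$
Kf(t)=\int_{\mathbb R}w(s)\,e^{s/2}f(e^st)\,\mathrm ds
$$

is symmetric and bounded on $L^2(0,\infty)$, and $\langle f,Kf\rangle=2J_w(\rho_f)$. Define

$$
G(f)=\tfrac12\langle f,Kf\rangle-\tfrac12\Lambda\|f\|^2=J_w(\rho_f)-\tfrac12\Lambda\,\rho_f(1,1).
$$

By Lemma A.1, $G$ attains a maximum $\mu^*\ge0$ on $\mathcal S$. We claim that

$$
G(f)\le\mu^*\int f\quad\text{for every integrable } f:(0,\infty)\to[0,1]. \tag{6}
$$

Let $f^*$ be the nonincreasing rearrangement of $f$. It has the same $L^1$ and $L^2$ norms. The Hardy–Littlewood inequality [Lieb and Loss, 2001, Theorem 3.4] gives

$$
\int f(t)f(e^st)\,\mathrm dt\le\int f^*(t)f^*(e^st)\,\mathrm dt\quad\text{for every } s .
$$

Thus $G(f)\le G(f^*)$. Replacing $f^*$ by $f^*(\cdot/\sigma)$ multiplies both $G(f^*)$ and $\int f^*$ by $\sigma$, so we may assume that $\int f^*=1$. Then $f^*\in\mathcal S$, and (6) follows.

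For $f(t)=t^{-1/2}\mathbb 1\{1\le t\le e^B\}$,

$$
\frac{\langle f,Kf\rangle}{\|f\|^2}=\frac1B\int_0^B\!\!\int_0^Bw(s-t)\,\mathrm ds\,\mathrm dt\to\|w\|_1>\Lambda\quad\text{as } B\to\infty .
$$

Therefore $\mu^*>0$. By (6), any maximizer $S$ of $G$ on $\mathcal S$ has $\int S=1$ and achieves equality in (6).

*Step 2: the optimality condition.* Let $S$ be such a maximizer. It maximizes $G(f)-\mu^*\int f$ over the convex set of functions in (6). Hence

$$
\int(KS-\Lambda S-\mu^*)(f-S)\le0
$$

for all these $f$. Let $f$ equal 0 or 1 on an arbitrary set of finite measure, and equal $S$ elsewhere. We obtain, almost everywhere,

$$
S=\min\Big(1,\max\Big(0,\frac{KS-\mu^*}{\Lambda}\Big)\Big). \tag{7}
$$

Let $T$ have survival function $S$. Let $P$ be the distribution of $\log T$ restricted to $\mathbb R$, and put $m(\mathrm dy)=e^{y/2}P(\mathrm dy)$. The measure $m$ is nonzero, with mass $\mathbb E\sqrt T\le1$. By Fubini's theorem,

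$$
H(x):=KS(e^x)=\int P(\mathrm dy)\int_{-\infty}^{y-x}w(s)e^{s/2}\,\mathrm ds=\int_x^\infty e^{-z/2}\,(w*m)(z)\,\mathrm dz . \tag{8}
$$

The function $w*m$ is bounded, continuous and positive. So $H$ is continuously differentiable and decreases strictly to 0. Since $S$ is monotone and right-continuous, (7) holds everywhere.

The set $\Omega=\{\mu^*<H<\mu^*+\Lambda\}$ is an open interval, bounded above. It is nonempty because $S\ne0$. By (7), $P$ has density $-H'/\Lambda$ on $\Omega$ and no mass elsewhere. By (8), $m$ therefore has a bounded density, again denoted $m$, which is positive on $\Omega$ and satisfies

$$
\Lambda\,m=\mathbb 1_\Omega\,(w*m). \tag{9}
$$

*Step 3: identification of the maximizer.* Suppose that $\Omega$ has length larger than $2h$, possibly infinite. Then it contains the support of a translate $g$ of $m_{h'}$, for some $h'>h$. By (9),

$$
\Lambda(h)\langle m,g\rangle=\langle w*m,g\rangle=\langle m,w*g\rangle\ge\Lambda(h')\langle m,g\rangle,
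$$

which contradicts Step 0.

Hence $\Omega$ is bounded, and $m$ is a positive eigenfunction on $\Omega$ with eigenvalue $\Lambda(h)$. Step 0 now shows that $\Omega=(s_0-h,s_0+h)$ for some $s_0$, and that $m$ is proportional to $m_h(\cdot-s_0)$. To the left of $\Omega$, (7) gives $S(e^x)=1$, so $P$ is a probability measure. Thus $T$ is distributed as $e^{s_0}T_h$, and $\mathbb ET=1$ forces $s_0=0$.

The maximizer is therefore unique: it is the survival function $S_h$ of $T_h$. Moreover $\mu^*=H(h)=\mu(h)$, by (8).

*Step 4: proof of (i).* Write $R=\int\rho_S\,\pi(\mathrm dS)$ as in Lemma A.1. Then

$$
J_w(R)-\tfrac12\Lambda(h)R(1,1)=\int G\,\mathrm d\pi\le\mu(h).
$$

Equality holds if and only if $\pi$ is the point mass at $S_h$, in which case $R=R_h$.

*Step 5: proof of (ii).* The function $G$ is jointly continuous in $(S,\Lambda)$ and $\mathcal S$ is compact. So limit points of maximizers are maximizers for the limiting value of $\Lambda$. By uniqueness, $h\mapsto S_h$ is continuous in $L^2$, and hence $r(h)=R_h(1,1)=\|S_h\|^2$ is continuous.

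As $h\to0$, $|\log T_h|\le h$ gives $r(h)\to1$. As $h\to\infty$, $\Lambda(h)\to\|w\|_1$, and for this limiting value

$$
G(S)=\int_0^\infty w(s)\big(\rho_S(e^{s/2},e^{-s/2})-\rho_S(1,1)\big)\,\mathrm ds .
$$

By (2), this is negative unless $S=0$. Hence $r(h)\to0$.

If $r(h)=r(h')$, then (i) applied with $h$ and with $h'$ gives $J_w(R_h)=J_w(R_{h'})$. So $S_{h'}$ also maximizes the problem indexed by $h$. Then $S_{h'}=S_h$, and comparing supports gives $h'=h$. Thus $r(\cdot)$ is a decreasing bijection onto $(0,1)$.

The statements on the right endpoint now follow from (i). The function $r\min(x,y)$ belongs to $\mathcal R$, by taking $T=T'=r$. By (2), continuity and positivity of $w$, it is the unique minimizer. Intermediate values are attained because $\mathcal R$ is convex. ∎

### Proof of Corollary 2.1

Take $w(s)=e^{-b|s|}$. The substitution $u=e^{-s}$ gives $J_w(R)=1/(1-\eta)-D_\eta(R)$. Parametrize $h=\varphi\tan\varphi/b$ with $0<\varphi<\pi/2$, and put $\omega=b\cot\varphi$. Then $\omega h=\varphi$ and $\omega\tan(\omega h)=b$.

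The convolution of $w$ with $\cos(\omega s)\mathbb 1\{|s|\le h\}$ is, on $[-h,h]$, the unique solution of

$$
g''-b^2g=-2b\cos(\omega s),\qquad g'(\pm h)=\mp b\,g(\pm h).
$$

The function $2b\cos(\omega s)/(b^2+\omega^2)$ solves this problem and is positive on $[-h,h]$. Therefore

$$
\Lambda(h)=\frac{2b}{b^2+\omega^2}=\frac{2\sin^2\varphi}{b},\qquad m_h(s)=\frac{\cos(\omega s)}{Z}.
$$

Using $\omega\sin\varphi=b\cos\varphi$, the normalizing constant is

$$
Z=\int_{-h}^h\cosh(s/2)\cos(\omega s)\,\mathrm ds=\frac{\cos\varphi\,\big[(1-\eta)e^{h/2}-\eta e^{-h/2}\big]}{1/4+\omega^2}.
$$

For $z\ge h$ we have $(w*m_h)(z)=e^{-b(z-h)}\Lambda(h)m_h(h)$. Since $1/4=b^2+\eta(1-\eta)$, this yields

$$
\mu(h)=\frac{\Lambda(h)\,e^{-h/2}\cos\varphi}{(1-\eta)Z}=\frac{2b+\eta(1-\eta)\Lambda(h)}{(1-\eta)\big[(1-\eta)e^h-\eta\big]}.
$$

Theorem 2.1 now gives the range and the extremal function.

For the equivalent, set $\lambda=\Lambda(h)/2$. As $\lambda\to0$, we have $h=\lambda+\frac23b\lambda^2+\mathrm O(\lambda^3)$, and consequently

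$$
\mu(h)=\frac1{1-\eta}-\lambda+\frac{\lambda^2}6+\mathrm O(\lambda^3).
$$

Thus $\underline D_\eta(r)$ is the maximum over $\lambda$ of a function of the form $\lambda(1-r)-\lambda^2/6+\mathrm O(\lambda^3)$. The maximizer tends to 0 as $r\uparrow1$, by Theorem 2.1(ii). Hence $\underline D_\eta(r)\sim\frac32(1-r)^2$. ∎

### Proofs of Corollaries 2.2 and 2.3

For fixed $r$, each variance in (3) is a constant minus $J_w(R)$, for a weight $w$ satisfying $\mathcal W$. At $R=r\min(x,y)$, both $1-r$ and $D_\eta$ equal $(1-r)$ times their i.i.d. values. The variance ranges therefore follow from Theorem 2.1 and Corollary 2.1.

For $\eta=0$, Theorem 2.1(i) reads

$$
c\le e^{-2\varphi\tan\varphi}-r\cos2\varphi ,
$$

and part (ii) gives the range of $c$. Taking $\varphi=\pi/4$ gives $c\le e^{-\pi/2}$ on $\mathcal R$, with equality only for $R_h$ with $h=\pi/2$. In that case

$$
S_h(e^s)=e^{-(s+h)/2}\sin\big((h-s)/2\big),\qquad |s|\le h,
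$$

so that $R_h(1,1)=\int S_h^2=(1+h)e^{-h}$. ∎

### Proof of Corollary 2.4

Put $g(u)=1-R(u,1)/u=1-R(1,1/u)$. This function is continuous, nonnegative and nondecreasing on $(0,1]$, with $g(1)=1-r$. It is constant if and only if $R$ is a multiple of $\min(x,y)$. Moreover $D_\eta=\int_0^1u^{-\eta}g(u)\,\mathrm du$.

(i) Chebyshev's integral inequality gives $D_\gamma\le D_0/(1-\gamma)$, so $v_{\rm E}\le v_{\rm E}^{\rm iid}D_0$. Also $D_0\le1-r$, so $v_{\rm QB}\ge v_{\rm QB}^{\rm iid}D_0$, strictly unless $g$ is constant. This proves the upper bound and its equality case.

The ratio is positive when $r<1$. At the minimizer of $D_\gamma$, we have $v_{\rm E}=\mathrm O((1-r)^2)$ while $v_{\rm QB}\ge\gamma^2(1-r)/(1-\gamma)^2$. The ratio thus tends to 0 as $r\uparrow1$. Intermediate values follow from convexity of $\{R\in\mathcal R:r<1\}$ and continuity of the ratio along segments.

(ii) Expanding (3) at $\gamma=0$ gives

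$$
v_{\rm E}-v_{\rm QB}=2\gamma\int_0^1g(u)\big(\log(1/u)-1\big)\,\mathrm du+\mathrm O(\gamma^2).
$$

The second factor in the integrand is strictly decreasing and has integral zero. The integral is therefore negative when $g$ is not constant. ∎

## Appendix C Proofs of the results of Section 3

### Proof of Proposition 3.1

Let $z\ge0$ be nonzero and finitely supported, and put $Z_\pm=\sum_i2^{\pm i}z_i$. Let $T,T'$ be i.i.d. with $\mathbb P(T=4^i)=2^{-i}z_i/Z_-$. A direct calculation gives

$$
\sum_j(z\star z)_j\min(2^jx,2^{-j}y)=Z_+Z_-\,\frac{\mathbb E\min(xT,yT')}{\mathbb ET},\qquad Z_+Z_-=\sum_j2^j(z\star z)_j .
$$

If $\nu$ is a sum of such autocorrelations, then $R_\nu$ is a nonnegative combination of elements of $\mathcal R$, with total weight $\sum_j2^j\nu_j\le1$. Since $\mathcal R$ is convex and contains 0, we get $R_\nu\in\mathcal R$.

Conversely, suppose that $R_\nu$ has the form (1), with $T,T'$ i.i.d. given $U$. Define the random finite measure

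$$
\zeta(B)=\mathbb E\big[\sqrt T\,\mathbb 1\{T>0,\ \log_4T\in B\}\,\big|\,U\big],
$$

let $\check\zeta$ be its reflection, and put $\widetilde\nu=\mathbb E[\zeta*\check\zeta]$. Then

$$
R_\nu(x,y)=\int\min(2^jx,2^{-j}y)\,\widetilde\nu(\mathrm dj).
$$

The measure $-\partial_x^2R_\nu(x,1)$ is the image of $2^j\widetilde\nu(\mathrm dj)$ under $j\mapsto4^{-j}$. It determines $\widetilde\nu$, so $\widetilde\nu=\nu$.

Almost surely, all differences of points in the support of $\zeta$ therefore belong to the finite set $\operatorname{supp}\nu\subset\mathbb Z$. Hence $\zeta$ is a translate of a nonnegative, finitely supported sequence, and $\zeta*\check\zeta$ is its autocorrelation. In finite dimension, the expectation of a random vector with values in a convex cone belongs to that cone. So $\nu$ is a finite sum of autocorrelations. ∎

### Proof of Theorem 3.1

A matrix is *completely positive* if it is a finite sum of matrices $zz^\top$ with $z\ge0$. Dickinson and Gijben [2014] prove that deciding this property for a rational symmetric $N\times N$ matrix $A$ is NP-hard. We may assume that $A$ is entrywise nonnegative and positive semidefinite, because both conditions are necessary and can be checked in polynomial time.

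*Step 1: labels.* Put $Q=13N^2$ and $n_u=u+Qu^2+Q^2u^3$ for $1\le u\le2N$. A sum of three labels determines, through its expansion in base $Q$, the first three power sums of the indices. It therefore determines the indices as a multiset. In particular, the differences $n_u-n_v$, $u\ne v$, are distinct.

Suppose that all differences of a set $\Sigma\subset\mathbb Z$ have the form $n_u-n_v$. We claim that $\Sigma$ is contained in a translate of $\{n_u\}$ or of $\{-n_u\}$.

Translate so that $0\in\Sigma$. Take two distinct nonzero elements $n_u-n_v$ and $n_{u'}-n_{v'}$. Their difference is some $n_p-n_{p'}$, so $\{u,v',p'\}=\{v,u',p\}$ as multisets. If $u\ne u'$ and $v\ne v'$, then both $u$ and $v'$ would have to be matched with the single entry $p$, which is impossible. Hence any two of the pairs $(u,v)$ share their first or their second coordinate. It follows that they all share the first, or all share the second. This proves the claim.

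*Step 2: the reduction.* For a symmetric $2N\times2N$ matrix $B$, define

$$
\nu(B)_j=\sum_{n_u-n_v=j}B_{uv}.
$$

This sequence records the trace and each off-diagonal entry of $B$. Also, $\nu(zz^\top)$ is the autocorrelation of the sequence equal to $z_u$ at $n_u$ and to zero elsewhere. Let

$$
\widetilde A=\begin{pmatrix}A&A\\A&A\end{pmatrix},\qquad \nu=\frac{\nu(\widetilde A)}{1+\sum_j2^j\nu(\widetilde A)_j}.
$$

The labels are $\mathrm O(N^7)$, so $\nu$ can be computed in polynomial time. Since $\widetilde A$ is positive semidefinite, $\sum_j\nu_je^{\mathrm ij\theta}\ge0$ for all $\theta$, and $R_\nu$ is positive semidefinite.

If $A$ is completely positive, so is $\widetilde A$, and $R_\nu\in\mathcal R$ by Proposition 3.1.

Conversely, suppose that $R_\nu\in\mathcal R$. Autocorrelations are unchanged by translation and reflection. Proposition 3.1 and Step 1 therefore give $\nu(\widetilde A)=\nu(B)$ for some completely positive $B$. The matrices $B$ and $\widetilde A$ have the same trace and off-diagonal entries. With $(e_v)$ the canonical basis,

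$$
\sum_{v=1}^N(e_v-e_{v+N})^\top B\,(e_v-e_{v+N})=\operatorname{tr}B-2\operatorname{tr}A=0 .
$$

As $B$ is positive semidefinite, $Be_v=Be_{v+N}$ for each $v$. Hence $B_{vv}=B_{v,v+N}=A_{vv}$. Thus $A$ is a principal submatrix of $B$, and is completely positive. ∎

## References

A. Berman and N. Shaked-Monderer. *Completely Positive Matrices*. World Scientific, 2003.

A. Daouia, J. Hachem, and G. Stupfler. Extreme value inference for heterogeneous heavy-tailed data: A derandomization theory. Working Paper 1727, Toulouse School of Economics, 2026.

P. J. C. Dickinson and L. Gijben. On the computational complexity of membership problems for the completely positive cone and its dual. *Computational Optimization and Applications*, 57:403–415, 2014.

J. H. J. Einmahl and Y. He. Extreme value inference for heterogeneous power law data. *The Annals of Statistics*, 51(3):1331–1356, 2023.

G. J. Glasser. Variance formulas for the mean difference and coefficient of concentration. *Journal of the American Statistical Association*, 57:648–654, 1962.

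Y. He and J. H. J. Einmahl. Extreme value inference for general heterogeneous data. CentER Discussion Paper, Tilburg University, 2024.

W. Hoeffding. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 27(3):713–721, 1956.

A. Janßen, S. Neblung, and S. Stoev. Tail-dependence, exceedance sets, and metric embeddings. *Extremes*, 26:747–785, 2023.

R. Jentzsch. Über Integralgleichungen mit positivem Kern. *Journal für die reine und angewandte Mathematik*, 141:235–244, 1912.

M. Kac and A. J. F. Siegert. On the theory of noise in radio receivers with square law detectors. *Journal of Applied Physics*, 18:383–397, 1947.

E. H. Lieb and M. Loss. *Analysis (Second Edition)*. American Mathematical Society, 2001.

J.-F. Mai. Canonical spectral representation for exchangeable max-stable sequences. *Extremes*, 23:151–169, 2020.

S. M. Stigler. The effect of sample heterogeneity on linear functions of order statistics, with applications to robust estimation. *Journal of the American Statistical Association*, 71(356):956–960, 1976.
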